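# Exact semidefinite relaxations for tensor eigenvalue complementarity problems over general cones

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the proper cones over which one semidefinite program, depending affinely on the tensor, gives the smallest complementarity eigenvalue of every symmetric tensor of order $m\ge 3$. Among all cones of dimension at least four, this happens exactly when $m=3$ and the cone is linearly isomorphic to the four-dimensional second-order cone. Dimension three behaves differently. There $m=3$ is again necessary, but such a program exists for every semialgebraic cone whose base has an analytic boundary of positive curvature. Corners and boundary segments of the base rule it out. The only cases left undecided are cubics over three-dimensional cones whose base has finitely many flat or non-analytic boundary points.

**Keywords** Second-order cone · Tensor eigenvalue complementarity · Semidefinite relaxation · Spectrahedral shadow

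**Mathematics Subject Classification** 15A18 · 15A69 · 90C22 · 90C33 · 14P10

## 1 Introduction

Let $S^m(\mathbb R^{n+1})$ be the space of real symmetric tensors of order $m$ and dimension $n+1$. A tensor $\mathcal A$ in this space determines the form
$$\mathcal Ax^m=\sum \mathcal A_{i_1\dots i_m}x_{i_1}\cdots x_{i_m},$$
and $\mathcal Ax^{m-1}$ denotes $1/m$ times its gradient. Let $\mathcal K\subset\mathbb R^{n+1}$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. The tensor eigenvalue complementarity problem asks for $\lambda\in\mathbb R$ and $x\neq0$ with
$$\mathcal K\ni x\perp(\mathcal Ax^{m-1}-\lambda\mathcal Bx^{m-1})\in\mathcal K^*. \tag{1.1}$$
We assume that $\mathcal A,\mathcal B$ are symmetric and that $\mathcal Bx^m>0$ on $\mathcal K\setminus\{0\}$. Then there is a smallest eigenvalue $\lambda_1(\mathcal A,\mathcal B)$, and its sign decides whether $\mathcal A$ is copositive over $\mathcal K$.

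Problem (1.1) comes from [10]. For the second-order cone $\mathcal L^{n+1}=\{(z,t):\|z\|\le t\}$ it was treated in [9] and by Cheng, Zhang and Ni [2], who compute the eigenvalues with hierarchies of semidefinite relaxations. For matrices over $\mathcal L^{n+1}$, the S-lemma gives $\lambda_1$ by a single semidefinite program. We ask when this remains possible for tensors, and whether the second-order cone is special in this respect.

Call $(\mathcal K,m)$ *exact* if, for fixed $\mathcal B$, there is an affine symmetric matrix pencil $L$ such that
$$\lambda_1(\mathcal A,\mathcal B)=\max\{\lambda: L(\mathcal A,\lambda,w)\succeq0\text{ for some }w\}\quad\text{for all }\mathcal A\in S^m(\mathbb R^{n+1}). \tag{1.2}$$
The sizes of $L$ and $w$ are arbitrary. Exactness does not depend on $\mathcal B$. It means that the copositive tensors form a spectrahedral shadow, so that copositivity can be used as a constraint in semidefinite programs. The relaxations in [2] multiply tensor entries by moment variables and are not of the form (1.2).

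Every pair with $n=1$ is exact. Scheiderer [16] showed that no pair is exact if $n\ge3$, $m\ge4$ or $n=2$, $m\ge6$. His obstruction lives at interior points and does not apply to cubics. For $m=2$, orthants and symmetric cones of rank at least five are not exact [1, 12]. Hildebrand [8] found a semidefinite description of the cubics nonnegative on the two-sphere. Netzer [11] proved that the homogeneous cubics bounded by one on the unit sphere of $\mathbb R^n$ form a spectrahedral shadow for $n\le4$ but not for $n\ge5$. This excludes $(\mathcal L^{n+1},3)$ for $n\geq5$. Our result concerns arbitrary cones.

**Theorem 1.1** *Let $m\ge3$, and let $\mathcal K\subset\mathbb R^{n+1}$ be a proper cone with compact base $C$.*

1. *Let $n\ge3$. Then $(\mathcal K,m)$ is exact if and only if $m=3$ and $\mathcal K$ is linearly isomorphic to $\mathcal L^4$.*
2. *Let $n=2$. If $C$ is semialgebraic and $\partial C$ is a nonsingular analytic curve of positive curvature, then $(\mathcal K,3)$ is exact.*
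3. *Let $n=2$. If $(\mathcal K,m)$ is exact, then $m=3$ and $C$ is semialgebraic, strictly convex and without corners.*

The boundary of a strictly convex semialgebraic planar body is analytic and positively curved outside a finite set. Parts (2) and (3) therefore differ only in what they allow at finitely many points. We do not close this gap.

**Contributions:** After rescaling at a positively curved boundary point, every cone looks like a second-order cone. The two main steps concern the first term in which they differ. In dimension four, we show that this term produces a Hilbert-type obstruction, and that pieces of different quadrics cannot be joined. This singles out $\mathcal L^4$. In dimension three, we remove the corresponding term by moving a certificate along the Hamiltonian flow of the cubic. This gives exact relaxations for cones of arbitrarily high algebraic degree.

Section 2 collects facts on sums of squares. Section 3 reformulates exactness and proves part (3). Sections 4 and 5 prove parts (1) and (2). Examples are given in Sect. 6.

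## 2 Preliminaries

For $C\subset\mathbb R^n$, let $P_m(C)$ be the cone of polynomials of degree at most $m$ that are nonnegative on $C$. A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality. This class is closed under affine sections, linear images and duality. *Nash* means analytic and semialgebraic.

Let $U$ be a $k$-dimensional space of real functions on a set $S$, and let $\Sigma U^2$ be the cone of sums of squares (SOS) of its elements. Every member of $\Sigma U^2$ equals $\|G\|^2$ for some $G\in U^k$. Consequently $\Sigma U^2$ is closed under pointwise limits.

A family of functions is *uniformly SOS* on $S$ if it lies in $\Sigma U^2$ for one finite-dimensional $U$. This is the factorization property of [5]. We use two elementary rules.

**(U1)** Sums, products and finite unions of uniformly SOS families are uniformly SOS. A family that is uniformly SOS on each of finitely many sets is so on their union.

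**(U2)** If $V$ is a finite-dimensional space of bounded functions and $0<c<c'$, then $\{h\in V:c\le h\le c'\}$ is uniformly SOS.

For (U2), enclose this compact set in a polytope whose vertices are positive functions, and take their square roots.

**Lemma 2.1** (Scheiderer) *Let $S\subset\mathbb R^N$ be semialgebraic.*

1. *If its closed convex hull is a spectrahedral shadow, then the affine functions nonnegative on $S$ lie in $\Sigma U^2$ for a finite-dimensional space $U$ of semialgebraic functions on $S$.*
2. *If $\dim S\le1$, its closed convex hull is a spectrahedral shadow.*

Part (1) is [16, Theorem 3.4], composed with a semialgebraic section of the morphism given there. Part (2) is from [15]. Together they give a third rule.

**(U3)** The nonnegative members of a finite-dimensional space of semialgebraic functions on an interval are uniformly SOS.

The next lemma is a version of the local argument in [16], extended to boundary points.

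**Lemma 2.2** *Let $U$ be a finite-dimensional space of bounded semialgebraic functions on $S\subset\mathbb R^d$. Let $F_j\in\Sigma U^2$ and $\delta_j\downarrow0$.*

1. *If the members of $U$ are analytic near $0$ and $F_j(\delta_ju)\to F(u)$ for all $u$, then $F$ is an SOS of polynomials.*
2. *Let $d=2$, and let $S$ contain one side of a Nash arc. There are an integer $N$ and a finite subset of the arc, independent of the $F_j$, with the following property. Suppose the origin is on the arc, outside this subset, and the side is $s>\sigma(v)$ in linear coordinates with $\sigma(v)=O(v^2)$. If $F_j(\delta_jv,\delta_js)\to F(v,s)$ for $s>0$, then $F$ is an SOS of polynomials in $v$ and $s^{1/N}$.*

*Proof* In (1), the germs of members of $U$ are convergent power series. In (2), they are convergent series in $v$ and $(s-\sigma(v))^{1/N}$, by the Puiseux theorem with parameters [14]. Give these variables the degrees $1$ and $1/N$.

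Choose a basis $g_1,\dots,g_k$ of the space of germs whose lowest homogeneous parts are linearly independent, with degrees $d_i$. The functions $\delta_j^{-d_i}g_i(\delta_j\,\cdot)$ converge pointwise to linearly independent polynomials in $u$, or in $v$ and $s^{1/N}$. Evaluation at $k$ suitable points shows that the positive semidefinite Gram matrices of $F_j(\delta_j\,\cdot)$ in these bases are bounded. A limit of these matrices represents $F$. ∎

## 3 Reformulation and properties of exactness

After a linear change of coordinates, $\mathcal K$ is the cone over $C\times\{1\}$, where $C\subset\mathbb R^n$ is a convex body.

**Lemma 3.1** *The following are equivalent.*

1. *$(\mathcal K,m)$ is exact.*
2. *$P_m(C)$ is a spectrahedral shadow.*
3. *$P_m(C)$ is uniformly SOS on the interior of $C$.*
4. *$C$ is semialgebraic and $P_m(C)\subset\Sigma U^2$ for a finite-dimensional space $U$ of bounded semialgebraic functions on $C$.*

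*These properties pass to smaller $m$ and to affine images of $C$.*

*Proof* Every eigenpair satisfies $\lambda=\mathcal Ax^m/\mathcal Bx^m$. A minimizer of this ratio on $\mathcal K\setminus\{0\}$ satisfies (1.1), by first-order optimality. Hence $\lambda\le\lambda_1$ exactly when $(\mathcal A-\lambda\mathcal B)x^m\ge0$ on $\mathcal K$. This gives (1)⇔(2).

Assume (2). Then $P_1(C)$, and hence $C$, is semialgebraic. By duality, Lemma 2.1(1) applies to the image of $C$ under the monomials of degree at most $m$. Only bounded functions occur in an SOS representation of a bounded function, so (4) holds. Clearly (4) implies (3). Under (3), $P_m(C)$ is a linear section of $\Sigma U^2$, which is a linear image of a semidefinite cone. This gives (2).

Finally, $P_{m'}(C)$ for $m'<m$ and $P_m(\pi C)$ for a surjective affine map $\pi$ are linear sections of $P_m(C)$. ∎

The next property is the analogue of the lower semicontinuity of positive semidefinite rank [4]. Convergence of cones means Hausdorff convergence of their intersections with the unit ball.

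**Lemma 3.2** *Let $(\mathcal K,m)$ be exact. If linearly isomorphic copies $\mathcal K_j$ of $\mathcal K$ converge to a proper cone $\mathcal K'$, then $(\mathcal K',m)$ is exact.*

*Proof* The nonnegative forms of degree $m$ on $\mathcal K_j$ lie in $\Sigma U_j^2$, where $k=\dim U_j$ is independent of $j$. Extend the functions in $U_j$ by zero, and fix a free ultrafilter. Let $U$ consist of the pointwise ultralimits on $\operatorname{int}\mathcal K'$ of pointwise bounded sequences $g_j\in U_j$. All evaluation determinants of order $k+1$ vanish on $U$, so $\dim U\le k$.

A form positive on $\mathcal K'\setminus\{0\}$ is nonnegative on $\mathcal K_j$ for large $j$, and so is a sum of $k$ squares from $U_j$ there. Each point of $\operatorname{int}\mathcal K'$ lies in $\mathcal K_j$ for large $j$. Thus the form lies in $\Sigma U^2$. By closedness, so does every form nonnegative on $\mathcal K'$. ∎

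### 3.1 The second-order cones $\mathcal L^3$ and $\mathcal L^4$

For $x=(z,t)\in\mathbb R^4$, put
$$X=\begin{pmatrix}t+z_1&z_2+iz_3\\ z_2-iz_3&t-z_1\end{pmatrix},$$
so that $\mathcal L^4=\{x:X\succeq0\}$. Its boundary is parametrized by $X=\xi\xi^*$ with $\xi\in\mathbb C^2$.

Hildebrand [8, Corollary 3.4], using Woronowicz's theorem [17], proved that a cubic form nonnegative on this boundary equals $\sum_k|g_k(\xi,\bar\xi)|^2$ there, with each $g_k$ of bidegree $(3,0)$ or $(2,1)$. We extend this to the solid cone. Certificates of a similar shape appear in [11].

**Proposition 3.3** *A cubic form $f$ is nonnegative on $\mathcal L^4$ if and only if $f=\sum_k v_k^*Xv_k$ for linear maps $v_k:\mathbb R^4\to\mathbb C^2$. In particular, $(\mathcal L^4,3)$ and $(\mathcal L^3,3)$ are exact.*

*Proof* These sums are the forms $\operatorname{tr}\big(H(X\otimes xx^T)\big)$ with $H\succeq0$ Hermitian of size $8$. They are nonnegative on $\mathcal L^4$. They form a closed cone $\mathcal S$, because a bound on the sum bounds the $v_k$. The maps $v=\operatorname{adj}(X)e_1$ and $\operatorname{adj}(X)e_2$ show that $t\det X\in\mathcal S$.

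It suffices to treat $f>0$ on $\mathcal L^4\setminus\{0\}$. The ratio $f/(t\det X)$ attains its minimum $\mu>0$ at an interior point $p$. Then $f_1=f-\mu t\det X$ vanishes at $p$ together with its gradient.

Write $f_1=\sum|g_k|^2$ on the boundary. A form of bidegree $(3,0)$ is a product of three linear forms, and conjugating factors does not change its modulus. So we may assume that each $g_k$ has bidegree $(1,2)$. Then $g_k=\xi^*v_k(\xi\xi^*)$ with $v_k$ linear. Adding $\operatorname{adj}(X)a$ to $v_k$, with $a\in\mathbb C^2$, does not change $g_k$. Hence we may arrange $v_k(p)=0$.

Now $f_1-\sum v_k^*Xv_k=\ell\det X$ with $\ell$ linear. The left side vanishes to second order at $p$, where $\det X\ne0$. Thus $\ell=0$ and $f\in\mathcal S$. The statement for $\mathcal L^3$ follows by projection. ∎

Since $2tX=X^2+(\det X)I$, we obtain the following consequence. If a quadratic $q$ defines a solid ellipse $E=\{q\ge0\}\subset\mathbb R^2$, then every $f\in P_3(E)$ has a representation
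$$f=\|A\|^2+q\|B\|^2. \tag{3.1}$$
Here $A$ and $B$ are real polynomial vectors of fixed length and of degree at most two and one, respectively. Their coefficients stay bounded if $f$ is bounded and $q$ stays close to one such quadratic.

### 3.2 Necessary conditions

**Lemma 3.4** *For $\epsilon>0$, the polynomial*
$$H_\epsilon(v,s)=\big(v(1+s)-\epsilon\big)^2+v^3+v^4$$
*is nonnegative for $s\ge0$. There is no $N$ for which every $H_\epsilon$ is an SOS of polynomials in $v$ and $w=s^{1/N}$.*

*Proof* Nonnegativity is clear for $v\ge0$. For $v<0$ we have $H_\epsilon\ge v^2(1+v+v^2)$.

Suppose $H_\epsilon=\|\sum_iG_{\epsilon,i}(w)v^i\|^2$. The degrees, lengths and coefficients of these vectors can be taken bounded as $\epsilon\to0$. The terms of order zero and one in $v$ show that $G_{\epsilon,0}=\epsilon e_\epsilon$ for a constant unit vector $e_\epsilon$, and that $\langle e_\epsilon,G_{\epsilon,1}\rangle=-(1+s)$.

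Take limits $e$ and $G_i$ along a subsequence. Then $G_0=0$ and $\|G_1\|=1+s$. Equality in the Cauchy–Schwarz inequality gives $G_1=-(1+s)e$. The coefficient of $v^3$ now gives $1=-2(1+w^N)\langle e,G_2\rangle$, which is impossible for a polynomial $G_2$. ∎

**Proposition 3.5** *Let $n\ge2$ and $m\ge3$, and let $(\mathcal K,m)$ be exact. Then $m=3$ and $C$ is strictly convex. If $n=2$, then $C$ has no corner.*

*Proof* Suppose $m\ge4$. By Lemma 3.1 we may assume $n=2$ and $m=4$. Choose a boundary point and coordinates as in Lemma 2.2(2). Convexity gives $C\subset\{s\ge0\}$, so $H_\epsilon(v/\delta,s/\delta)\in P_4(C)$ for all $\delta>0$. Lemma 2.2(2) then contradicts Lemma 3.4.

Next we show that $(\mathbb R^3_+,3)$ is not exact. We use [1, Theorem 3.15]: if the nonnegative polynomials with a given finite support form a spectrahedral shadow, then one substitution $x_i\mapsto x_i^d$ turns all of them into sums of squares. Exactness would thus give an even $N$ such that $f(a^N,b^N)$ is an SOS for every $f\in P_3(\mathbb R_+^2)$.

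Put $g=x-y-1$ and
$$f_\epsilon=xg^2-2\epsilon g+\epsilon^2.$$
This is nonnegative on $\mathbb R^2_+$. That is clear where $g\le0$, and where $g\geq0$ we have $x\ge1$ and $f_\epsilon\ge(g-\epsilon)^2$. Substitute $x=a^N$, $y=b^N$, and write $f_\epsilon=\|G_\epsilon\|^2$.

Along a subsequence $\epsilon\to0$, we have $G_\epsilon\to G$ with $\|G\|^2=a^Ng^2$. The curve $g=0$ is irreducible and has infinitely many real points. So $g$ divides $G$, and $G=a^{N/2}g\,e$ for a constant vector $e$.

On the real curve we have $\|G_\epsilon\|=\epsilon$. Along a further subsequence, $G_\epsilon/\epsilon$ therefore converges there to the restriction of a polynomial vector $W$. Differentiating $f_\epsilon=\|G_\epsilon\|^2$ gives $\langle G_\epsilon/\epsilon,\partial_aG_\epsilon\rangle=-\partial_ag$ on the curve. In the limit,
$$a^{N/2}\langle W,e\rangle=-1.$$
This identity extends to the complex curve, where it fails at the points $a=0$, $b^N=-1$.

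Suppose now that $\partial C$ contains a segment. Project by a supporting functional at its midpoint and a functional that is not constant on it. We may thus assume $n=2$, $\mathcal K\subset\{x_1\ge0\}$, and that the face $\mathcal F=\mathcal K\cap\{x_1=0\}$ is two-dimensional. The images of $\mathcal K$ under $x_1\mapsto jx_1$ converge to $\mathbb R_+\times\mathcal F\cong\mathbb R^3_+$. This contradicts Lemma 3.2.

If $n=2$ and the origin is a corner of $C$, the cones over $jC$ converge to a copy of $\mathbb R_+^3$. This gives the same contradiction. ∎

Together with Lemma 3.1, this proves Theorem 1.1(3).

## 4 Cones of dimension at least four

In this section $n\ge3$ and $(\mathcal K,3)$ is exact. We fix $U$ as in Lemma 3.1(4). By Proposition 3.5, $C$ is strictly convex.

### 4.1 Rescaling at a boundary point

Use coordinates $(u,y)\in\mathbb R^{n-1}\times\mathbb R$. Suppose $0\in C$ and that, near $0$, the set $C$ lies above the graph of an analytic function
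$$\varphi(u)=\|u\|^2+\varphi_3(u)+O(\|u\|^4), \tag{4.1}$$
where $\varphi_3$ is a cubic form. Put
$$q=y-\|u\|^2,\qquad C_\delta=\{(u,y):(\delta u,\delta^2y)\in C\}.$$
Let $C_0$ be the set of limit points of the sets $C_\delta$ as $\delta\to0$, and let $Z=\{u:(u,\|u\|^2)\in C_0\}$.

The term $\varphi_3$ disappears from the rescaled bodies in the limit. We recover it by using a multiple of $q$ of size $1/\delta$.

**Lemma 4.1** *Let $f(u,y)$ have degree at most three and a nonnegative coefficient of $y^3$. Let $\kappa\ge0$, and suppose that*
$$F(u)=f(u,\|u\|^2)+\kappa\|u\|^2\varphi_3(u) \tag{4.2}$$
*is nonnegative on $Z$. For each $\eta>0$ there is $M>0$ such that, for all small $\delta$,*
$$f_\delta=f+\eta(1+y)^3+(\kappa y/\delta+M)\,q\in P_3(C_\delta).$$
*On the graph $y=\delta^{-2}\varphi(\delta u)$, these polynomials converge pointwise to $F+\eta(1+\|u\|^2)^3$.*

*Proof* By convexity, $y>0$ on $C\setminus\{0\}$. Compactness and (4.1) give $c,c'>0$ with $y\ge c\|u\|^2$ and $q\ge\varphi_3-c'y^2$ on $C$. Hence on $C_\delta$, where $\delta\sqrt y$ is bounded,
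$$y\ge c\|u\|^2,\qquad q/\delta\ge\varphi_3-c'\delta y^2\ge-c''y^{3/2}.$$
If $M\delta\le1$ and $y\geq1$, it follows that $f_\delta\ge\eta y^3-O(y^{5/2})$. So $f_\delta>0$ for $y\ge R$, with $R$ independent of $M$ and $\delta$.

The polynomial $h=f+\kappa y\varphi_3+\eta(1+y)^3$ is positive on $C_0\cap\{q=0\}$, and $q\ge0$ on $C_0$. Choose $M$ with $h+Mq>0$ on the compact set $C_0\cap\{y\le R\}$. On $C_\delta\cap\{y\le R\}$ we have $f_\delta\ge h+Mq-O(\delta)$, which is positive for small $\delta$.

The last assertion holds because $q/\delta\to\varphi_3$ on the graph. ∎

Call a point of $\partial C$ *regular* if near it the boundary is an analytic graph with positive definite Hessian, and the restrictions of the members of $U$ to it are analytic. All points outside a semialgebraic subset of smaller dimension are regular. Indeed, strict convexity makes the gradient of a local graph function injective, and hence open. By Sard's theorem, its Hessian cannot be singular on an open set.

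At a regular point, choose affine coordinates in which the boundary is (4.1). Lemmas 4.1 and 2.2(1), followed by $\eta\to0$, show:
$$\text{every polynomial (4.2) with }\kappa\ge0\text{ that is nonnegative on }\mathbb R^{n-1}\text{ is an SOS.} \tag{4.3}$$
The condition on the coefficient of $y^3$ is automatic here, since this coefficient multiplies the leading term $\|u\|^6$.

### 4.2 Dimension at least five

**Proposition 4.2** *If $n\ge4$, then $(\mathcal K,3)$ is not exact.*

*Proof* Suppose it is. By projection we may assume $n=4$, so that $u\in\mathbb R^3$. Put $\alpha=u_1^2+u_3^2$, $\beta=u_2^2+u_3^2$ and
$$Q=(u_1u_2-u_3^2+1)^2+u_3^2(u_1+u_2)^2,\qquad h=1+3u_3-4u_3^3 .$$
The leading form of $Q$ is $\alpha\beta$. Its real zero set consists of the hyperbola $\Gamma_1=\{(r,-1/r,0):r\neq0\}$ and the ellipse $\Gamma_2=\{(\cos\theta,-\cos\theta,\sin\theta)\}$. We have $h=1$ on $\Gamma_1$ and $h=1+\sin3\theta$ on $\Gamma_2$.

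Fix $\eta>0$. By compactness of projective space, the quartic
$$F=MQ+h+\eta\big(1+(\alpha+\beta)^2\big)$$
is positive for large $M$. Its leading form is $\eta(\alpha+\mu\beta)(\alpha+\beta/\mu)$, where $\mu+1/\mu=2+M/\eta$. A linear change of variables turns the first factor into $\|u\|^2$. Then $F$ has the form (4.2) with $\kappa=0$, so it is an SOS by (4.3).

Restrict to $\Gamma_1\cup\Gamma_2$ and let $\eta\to0$. We obtain $h=\|G\|^2$ on this set, for a vector $G$ of polynomials of degree at most two. On $\Gamma_1$, $G$ is a bounded Laurent polynomial in $r$, and so is constant. Hence it takes the same value at the points $\theta=0$ and $\theta=\pi$ of $\Gamma_2$.

On $\Gamma_2$, $G$ is a trigonometric polynomial of degree at most two. It vanishes at the three zeros of $h=2\sin^2(3\theta/2+\pi/4)$, so
$$G=\sin(3\theta/2+\pi/4)\,\big(a\cos(\theta/2)+b\sin(\theta/2)\big).$$
The identity $\|G\|^2=h$ forces $\|a\|^2=\|b\|^2=2$ and $a\perp b$. But $G(0)=G(\pi)$ says $a=-b$. This is a contradiction. ∎

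### 4.3 Dimension four

Now let $n=3$. We use the classical cubic form theorem of affine differential geometry [13] in the following form. Suppose an analytic function on a connected open planar set has definite Hessian, and at every point its cubic Taylor term is divisible by its quadratic Taylor term. Then its graph lies in a quadric.

**Lemma 4.3** *Near every regular point, $\partial C$ lies in a quadric.*

*Proof* Put $\zeta=u_1+iu_2$ and $\rho=|\zeta|^2$. Write $\varphi_3=\operatorname{Re}(b\zeta^3)+\rho\,\ell(u)$ with $\ell$ linear. It suffices to show that $b=0$ at every regular point. If $b\ne0$, rotate so that $b<0$.

Let $g=\zeta^3-7\rho+36$. Then
$$|g|^2=\rho^3+(36-7\rho)^2+72\operatorname{Re}\zeta^3-14\rho\operatorname{Re}\zeta^3$$
has the form (4.2) with $\kappa=14/|b|$. The zeros of $g$ are the nine points $r\omega$ with $r\in\{3,6,-2\}$ and $\omega^3=1$.

We apply Hilbert's argument [7] to these points. The polynomials of degree at most three form a space of dimension ten, and $\operatorname{Re}g$, $\operatorname{Im}g$ vanish at all nine points. So the points can be numbered such that a relation
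$$G(p_9)=\sum_{i\le8}c_iG(p_i)$$
holds for all $G$ of degree at most three.

The functions $1,\rho,\rho^2$ take the values $1,r^2,r^4$ at $r\omega$. The functions $\zeta,\bar\zeta^2,\rho\zeta$ take the values $r\omega,r^2\omega,r^3\omega$. By the Vandermonde determinant, the real and imaginary parts of these six functions interpolate arbitrary real data at the nine points. Take such a combination $h$ with $h(p_9)=1$ and $h(p_i)=\theta^2$ for $i\le8$, where $\theta>0$ and $\theta\sum|c_i|<1$.

For small $\epsilon>0$, the sextic $F=|g|^2+\epsilon h$ is positive and has the form (4.2). By (4.3), $F=\|G\|^2$ with $\deg G\le3$. The triangle inequality applied to the relation gives $1\le\theta\sum|c_i|$, a contradiction. ∎

**Proposition 4.4** *$C$ is an ellipsoid.*

*Proof* Triangulate $\partial C$ semialgebraically so that the open triangles consist of regular points. Each triangle lies in a quadric with a positively curved point. Such a quadric is projectively a sphere. If all these quadrics coincide, invariance of domain shows that $\partial C$ is the whole quadric, and we are done.

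Otherwise, two adjacent triangles lie in different quadrics. Near a general point of their common edge, write $\partial C$ as a graph in a direction pointing into $C$. It is the graph of an analytic function $\varphi$ on one side of a Nash arc, and of another one, $\tilde\varphi$, on the other side. Both extend across the arc with positive definite Hessian.

At a general point, $\tilde\varphi-\varphi$ is a unit times the $k$th power of an equation of the arc. The two quadrics meet in a curve of degree four, counted with multiplicity. The edge occurs in it with multiplicity $k$ and is not a line segment. Hence $k\le2$.

If $k=1$, convexity implies $\tilde\varphi>\varphi$ on the side belonging to $\tilde\varphi$. If $k=2$, we obtain the same by interchanging the two functions if necessary.

Take a general point of the arc as origin, and normalize $\varphi$ as in (4.1). Choose orthonormal coordinates $u=(v,s)$ in which the side belonging to $\varphi$ is $s>\sigma(v)$, with $\sigma(v)=O(v^2)$. Near $0$, the points of $C$ then satisfy
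$$y\ge\varphi(u)+c\min\{s-\sigma(v),0\}^2$$
for some $c>0$. Therefore $Z\subset\{s\ge0\}$.

The leading form of $H_\epsilon$ in Lemma 3.4 is $v^2\|u\|^2$. So $H_\epsilon$ has the form (4.2), with $\kappa=0$ and no $y^3$ term. Apply Lemma 4.1, and then Lemma 2.2(2) to the restriction of $U$ to the side $s>\sigma(v)$ of $\partial C$. Letting $\eta\to0$, we find one $N$ for which every $H_\epsilon$ is an SOS in $v$ and $s^{1/N}$. This contradicts Lemma 3.4. ∎

Propositions 3.3, 3.5, 4.2 and 4.4 prove Theorem 1.1(1).

## 5 Cones of dimension three

By Lemma 3.1, the following result proves Theorem 1.1(2).

**Theorem 5.1** *Let $C\subset\mathbb R^2$ be a semialgebraic convex body whose boundary is a nonsingular analytic curve of positive curvature. Then $P_3(C)$ is uniformly SOS on $C$.*

The proof occupies this section. By (3.1), we may assume that $C$ is not an ellipse.

### 5.1 Localization

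We localize on $C$, as Helton and Nie [6] do for convex hulls, and also in the space of cubics. By compactness and (U1), it suffices to prove the following for each $x_0\in C$ and each nonzero $f_0\in P_3(C)$:

> The cubics $f\in P_3(C)$ near $f_0$ are uniformly SOS on a neighbourhood of $x_0$ in $C$.

From now on, limits refer to $f\to f_0$. Constants and neighbourhoods of $x_0$ are independent of $f$. An analytic function depending on $f$ is called *bounded* if it is holomorphic and uniformly bounded on a fixed complex neighbourhood.

If $x_0$ is an interior point, apply (3.1) to a small disk. So let $x_0\in\partial C$. A projective change of coordinates takes cubics to cubics, up to a fixed factor that is positive near $x_0$. Use one to send $x_0$ to $0$ and the osculating conic to the circle $q_0=0$, where $q_0=y-u^2-y^2$. Near $0$, the set $C$ is then given by $s:=y-\varphi(u)\ge0$, where $\varphi$ is Nash and
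$$\varphi=u^2+O(u^4),\qquad q_0(u,\varphi(u))=bu^5+O(u^6). \tag{5.1}$$
We call $s=0$ *the arc*, and write $F$ and $F_0$ for the restrictions of $f$ and $f_0$ to it.

Suppose $D$ runs through polynomials of bounded degree and coefficients, with $D\ge0$ on the arc and $\partial_yD\ge c>0$ near $0$. Then
$$D=D(u,\varphi(u))+sN,\qquad c\le N\le c', \tag{5.2}$$
and these polynomials are uniformly SOS near $0$ by (U1)–(U3).

If $f_0(0)>0$, we use (U2). If $f_0(0)=0$ and $\nabla f_0(0)\ne0$, then $\partial_yf_0(0)>0$ and we use (5.2). So assume
$$f_0(0)=0,\qquad\nabla f_0(0)=0.$$

The order $k$ of $F_0$ at zero is even or infinite. Suppose $k\ge6$. Then $f_0$ has no $u^2$ term. Its quadratic part is positive semidefinite, so it has no $uy$ term either. Comparing the terms of order three and four on the arc gives
$$f_0=y\big(\alpha(y-u^2)+\alpha'uy+\alpha''y^2\big),\qquad\alpha\ge0.$$
Here $k$ is finite, since otherwise $\partial C$ would be a conic. If $\alpha=0$, the term of order five gives $\alpha'=0$. After scaling $f_0$, three cases remain:

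- $k\le4$;
- $f_0=y^3$;
- $k\ge6$ and $\alpha=1$.

By Weierstrass preparation, $F=Pe$, where $P\to u^k$ is a real monic polynomial, $e>0$, and $e$ and $1/e$ are bounded. Since $F\ge0$ and the roots of $P$ are near zero, $P\ge0$ on $\mathbb R$.

We also use Weierstrass division. Dividing a bounded function by a monic polynomial of fixed degree with roots near zero gives a bounded quotient and remainder. These depend analytically on the data.

The next lemma allows a certificate that is slightly wrong on the arc.

**Lemma 5.2** *Suppose each $f\in P_3(C)$ near $f_0$ can be written as*
$$f=\|A\|^2+D\beta,\qquad \beta=\|B\|^2,$$
*with $A,B,D$ polynomial, of bounded length, degree and coefficients. Suppose also that $D(0)\to0$, $\partial_yD(0)\to1$, and $D\ge-MF$ on the arc for a constant $M>0$. Then these $f$ are uniformly SOS near $0$.*

*Proof* Since $f_0$ and its gradient vanish at $0$, we have $A(0)\to0$ and then $\beta(0)\to0$. Write
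$$f=(1-M\beta)\|A\|^2+\tilde D\beta,\qquad \tilde D=D+M\|A\|^2=(1-M\beta)D+Mf.$$
On a small neighbourhood of $0$, we have $\frac12\le1-M\beta\le1$ and $\partial_y\tilde D\ge\frac12$. The second expression for $\tilde D$ shows that $\tilde D\ge0$ on the arc. Now apply (5.2), (U1) and (U2). ∎

### 5.2 The case $k\le4$

Put $P_4=u^{4-k}P$, so that $0\le P_4\le cF$ near $0$. The functions $1,u,\varphi,u\varphi$ form a basis of the analytic functions modulo $u^4$, and hence also modulo $P_4$.

Expressing $u^2$ and $\varphi^2$ in this basis, we obtain quadratics $q_1\to y-u^2$ and $q_2\to y^2$ whose restrictions to the arc are $P_4e_1$ and $P_4e_2$. Here $e_1,e_2$ are bounded, and $e_2\ge\frac12$ on a fixed interval.

Fix a large constant $M_1$ and put $q=q_1-M_1q_2$. Then $E=\{q\ge0\}$ is a small ellipse inside our coordinate neighbourhood, and $q\le0$ on the arc. The interior of $E$ is connected, misses the arc, and contains the point $(0,1/(2M_1))$ above it. Hence $E\subset C$.

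Thus (3.1) applies to $f$ and $E$. Since $|q|\le c'F$ on the arc, Lemma 5.2 with $D=q$ settles this case.

### 5.3 The case $f_0=y^3$

Now $P$ has degree six, whereas a conic has only five parameters. We obtain a sixth from the Hamiltonian flow $\Phi^\tau$ of $f$, defined by
$$\dot u=\partial_yf,\qquad \dot y=-\partial_uf.$$
This flow preserves $f$. For $f=f_0$ it is $(u,y)\mapsto(u+3\tau y^2,y)$.

*Step 1: choice of the ellipse.* Consider
$$q=q_0+c_0+c_1u+c_2y+c_3uy+c_4y^2.$$
We seek $c_0,\dots,c_4$ and $\tau$ such that the restriction of $\hat q=q\circ\Phi^{-\tau}$ to the arc is divisible by $P$. These are six equations.

For $f=f_0$ and $q=q_0$, the restriction is $(b+6\tau)u^5+O(u^6)$ by (5.1). So $\tau=-b/6$ is a solution. The derivatives of the restriction with respect to the six unknowns have orders $0,1,\dots,5$ in $u$. The implicit function theorem gives solutions with $q\to q_0$ and $\tau\to-b/6$. Consequently
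$$|\hat q|\le cP\quad\text{on the arc}. \tag{5.3}$$

*Step 2: $f$ is nonnegative on $E=\{q\ge0\}$.* Let $x'\in E$ be near $0$, and put $x=\Phi^\tau(x')$. Since $\hat q(x)\ge0$ and $\partial_y\hat q\ge\frac12$, (5.3) shows that $s\ge-2cP(u)$ at $x$.

If $s\ge0$, then $x\in C$ and $f(x)\geq0$. If $s<0$, then
$$f(x)\ge F(u)-2cP(u)\sup|\partial_yf|\ge0,$$
because $\partial_yf$ is small on a small neighbourhood of $0$. In both cases $f(x')=f(x)\ge0$.

Away from $0$, the cubic $f_0$ is positive on the disk $q_0\ge0$. Hence $f\ge0$ on all of $E$.

By (3.1), $f=\|A\|^2+q\beta$ with $\beta=\|B\|^2$ and bounded coefficients. Any limit $(A_0,\beta_0)$ satisfies $\|A_0\|^2\le y^3$ and $q_0\beta_0\le y^3$ on the disk. Since also $\beta_0\geq0$ everywhere, it follows that
$$A(0),\ \nabla A(0),\ \beta(0),\ \nabla\beta(0)\ \longrightarrow\ 0. \tag{5.4}$$

*Step 3: transport of the certificate.* For a vector $\chi$, put
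$$A_\chi=A-\beta\chi,\qquad D_\chi=q+2\langle\chi,A\rangle-\beta\|\chi\|^2.$$
Then
$$f=\|A_\chi\|^2+D_\chi\beta,\qquad \nabla_\chi D_\chi=2A_\chi. \tag{5.5}$$

Let $\{g,h\}=\partial_ug\,\partial_yh-\partial_yg\,\partial_uh$, computed with $\chi$ fixed. Add to the Hamiltonian system the equation
$$\dot\chi=-\{D_\chi,A_\chi\}.$$
By (5.5), along solutions of the enlarged system,
$$\frac{d}{d\tau}D_\chi=\{D_\chi,f\}+2\langle A_\chi,\dot\chi\rangle=D_\chi\,\{D_\chi,\beta\}. \tag{5.6}$$

The enlarged system is polynomial with bounded coefficients. By (5.4), the point $(u,y,\chi)=0$ is an equilibrium of each of its limits. So solutions starting in a fixed small complex neighbourhood of this point exist up to time $\tau$ and remain bounded.

The solution starting at $(\Phi^{-\tau}(x),0)$ ends at $(x,\chi(x))$, where $\chi(x)$ is bounded and analytic. By (5.6), $D_{\chi(x)}(x)$ is $\hat q(x)$ times a bounded function. By (5.3), it is $O(P)$ on the arc.

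Let $\tilde\chi(u)$ be the remainder of $\chi(u,\varphi(u))$ modulo $P$, and substitute it for $\chi$ in the first identity of (5.5). Then $A_{\tilde\chi}$ and $D=D_{\tilde\chi}$ are polynomials of bounded degree and coefficients. We still have $D=O(P)$ on the arc. By (5.4), $D(0)\to0$ and $\partial_yD(0)\to1$. Lemma 5.2 settles this case.

### 5.4 The case $k\ge6$, $\alpha=1$

Write $f=F+a_1s+a_2s^2+a_3s^3$, with coefficients depending on $u$. For $f_0$ we have $a_1=u^2+O(u^3)$ and $a_2(0)=1$. For any function $r(u)$,
$$f=(s-r)^2(a_2+2a_3r+a_3s)+\mu s+\nu, \tag{5.7}$$
where
$$\mu=a_1+2a_2r+3a_3r^2,\qquad \nu=F-r^2(a_2+2a_3r).$$
It suffices to find a polynomial $r$ of bounded degree and coefficients, small on a fixed interval around $0$, for which $\mu,\nu\ge0$ there. Then (U1)–(U3) apply to (5.7).

Replace the variable $r$ by $\sigma=r\sqrt{a_2+2a_3r}$. This change is invertible near zero. We have $\nu=F-\sigma^2$ and $\partial\mu/\partial\sigma\ge1$. Let $\sigma=\psi(u)$ be the solution of $\mu=0$. For $f_0$, it is $\psi=-u^2/2+O(u^3)$.

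Since $P\ge0$, we can write $P=|\pi|^2$ on $\mathbb R$ with a complex monic polynomial $\pi\to u^{k/2}$. Thus $F=|\gamma|^2$ with $\gamma=\pi\sqrt e$. As $k/2\ge3$, there is a small fixed closed interval $I$ around $0$, of length at most one, on which
$$\psi''\le-\tfrac34,\qquad|\gamma''|\le\tfrac14,\qquad|\gamma|\le\tfrac18.$$

Moreover $\psi\le|\gamma|$ on $I$. This is clear where $\psi\le0$. Where $\psi>0$, the corresponding $r$ is positive, so the point $s=r$ lies in $C$. By (5.7), the value of $f$ there is $F-\psi^2$, which must be nonnegative.

The function $\operatorname{Re}(\omega\gamma(u))-\psi(u)$ is convex in $u\in I$ and affine in $\omega$, where $|\omega|\le1$. Its maximum over $\omega$ is nonnegative for every $u$. By the minimax theorem, there is one $\omega$ for which $\sigma_0=\operatorname{Re}(\omega\gamma)$ satisfies
$$\sigma_0\ge\psi,\qquad\sigma_0^2\le F\qquad\text{on }I.$$

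It remains to pass to a polynomial. Let $u_*$ minimize $\sigma_0-\psi$ on $I$, and put $d=(u-u_*)^2$. Strong convexity gives $\sigma_0-\psi\ge d/4$. The choice $\sigma=(1-d)\sigma_0$ therefore yields a bounded analytic function $r$ with
$$\mu\ge d/8,\qquad\nu\ge dF.$$
Replace $r$ by its remainder modulo $u\,d\,P$. This changes $r$, $\mu$ and $\nu$ by $O(|u|\,dP)$. Hence $\mu$ and $\nu$ remain nonnegative on a smaller fixed interval. This settles the last case and proves Theorem 5.1. ∎

The proof does not give a bound on the size of the resulting semidefinite program.

## 6 Examples

**Example 6.1** On $\mathcal L^3$, let $\mathcal Bx^3=t^3$ and
$$\mathcal Ax^3=t(z_1^2+z_2^2)+z_1^3-3z_1z_2^2.$$
With $z_3=0$ and $v=(z_1,-z_2)^T$, we have $\mathcal Ax^3=v^TXv$. Hence $\lambda_1=0$. This eigenvalue has the interior eigenvector $(0,0,1)$ and the three boundary eigenvectors $(z,1)$ with $(z_1+iz_2)^3=-1$. One certificate covers both kinds of eigenvectors distinguished in [2].

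**Example 6.2** A proper cone with a proper face of dimension at least two is not exact for any $m\ge3$, by Proposition 3.5. In dimension at least three, this covers the orthants of [3] and the products of several second-order cones in [9] and [2, Example 6.6].

**Example 6.3** For $\epsilon\ge0$, let $\mathcal K_{n,\epsilon}$ be the cone over
$$\Big\{z\in\mathbb R^n:\ \sum z_i^2+\epsilon\sum z_i^4\le1\Big\}.$$
By Theorem 1.1, the pair $(\mathcal K_{n,\epsilon},3)$ is exact for every $\epsilon$ when $n=2$, only for $\epsilon=0$ when $n=3$, and for no $\epsilon$ when $n\ge4$.

**Example 6.4** The set $\{z_1^4+z_2^4\le1\}$ is strictly convex and has no corner, but its curvature vanishes at four points. Theorem 1.1 shows that the cone over it is not exact for $m\ge4$. The case $m=3$ is not decided here.
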